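# A short proof of the geometric ergodicity of Hamiltonian Monte Carlo

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Livingstone, Betancourt, Byrne and Girolami on the geometric ergodicity of Hamiltonian Monte Carlo. It rests on an elementary criterion: a reversible chain converges geometrically if it dominates a multiple of the target on some ball, and outside that ball is uniformly more likely to move inwards than outwards. The size of the moves is irrelevant. As a result no drift inequality has to be verified, no multi-step trajectory is estimated, and no convergence theorem for Markov chains is invoked.

## 1. Introduction

The subject of this note is the rate at which the Hamiltonian Monte Carlo method (HMC) [4, 14] approaches equilibrium. The method samples from a density $\pi(x)\propto e^{-U(x)}$ on $\mathbb R^d$. At each iteration it draws a Gaussian momentum, takes $L$ leapfrog steps of size $\varepsilon$, and accepts or rejects the endpoint. With $L=1$ it is the Metropolis-adjusted Langevin algorithm (MALA).

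A transition kernel $P$ is *geometrically ergodic* if there are $\rho<1$ and a $\pi$-a.e. finite function $M$ such that

$$
\|P^n(x,\cdot)-\pi(\cdot)\|_{TV}\le M(x)\rho^n\qquad\text{for all } x \text{ and } n. \tag{1}
$$

Livingstone, Betancourt, Byrne and Girolami [12, Theorem 2.1] proved (1) for HMC with a random, position-independent $L$, under three assumptions. Their proof bounds the expectation of $e^{s\|x\|}$ after one transition, so it must control how far a transition can travel.

We prove the same theorem using only the *sign* of the change in $\|x\|$. For a reversible chain at equilibrium, every outward move is the reversal of an inward one. A bias towards inward moves can therefore be turned into an $L^2$ contraction by one application of the arithmetic–geometric mean inequality. For HMC, checking this bias comes down to the probability that a Gaussian vector falls in a half-space.

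### 1.1 Literature review

Roberts and Tweedie [17] proved geometric ergodicity of MALA using an exponential Lyapunov function, an 'inwards acceptance' condition and the drift theorem of [13]. The argument was extended to several leapfrog steps in [12]. Durmus, Moulines and Saksman [5] also use drift conditions. Under additional smoothness they treat fixed $L$ and give verifiable conditions for inwards acceptance. For recent results on dynamic implementations see [8].

The shortest earlier route that we know avoids multi-step trajectories. Lee and Łatuszyński [11] showed that a mixture of reversible kernels inherits geometric ergodicity from one component. Brofos, Roy and Lederman [2] applied this to Hamiltonian samplers with a Langevin component (see also [7] for random step sizes). The reduction to $L=1$ used below is therefore not new.

That route still needs the Lyapunov estimate for MALA, a drift theorem [9, 13], and the equivalence between geometric ergodicity and a spectral gap [16]. Taghvaei and Mehta [19] pass directly from a drift condition to a Poincaré inequality. One must then still establish the drift condition, control the negative spectrum, and convert an $L^2$ bound into (1). Proposition 3.1 below replaces all of these steps.

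The devices in its proof have precedents:

- Bounding an operator norm by orienting edges and weighting the two directions differently is familiar from the analysis of the Margulis–Gabber–Galil expanders [6], [10, Section 8].
- Spectral bounds for infinite graphs from an imbalance between inward and outward neighbours appear in [3, 21].
- Subtracting a minorising measure is Nummelin's splitting [15], and the function $V$ in Step 3 is the usual generating function associated with the regeneration time.
- Centring a function at its mean over a ball is used in [1, 19].

Our contribution is to combine these into a criterion that the hypotheses of [12] verify almost directly.

### 1.2 Notation

We write $\|x\|$ for the Euclidean norm, $\pi(f)=\int f\,d\pi$, and $\|\cdot\|_2$ for the norm of a function in, or an operator on, $L^2(\pi)$. We set $\|\mu-\nu\|_{TV}=\sup_{|f|\le1}|\mu(f)-\nu(f)|$ and $\pi_C=\pi(\cdot\cap C)/\pi(C)$. The standard Gaussian density on $\mathbb R^d$ is $\mu^G$, and $\Phi$ is the standard normal distribution function.

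A nonnegative kernel $K$ is *reversible* if the measure $\pi(dx)K(x,dy)$ is symmetric. A reversible Markov kernel preserves $\pi$, so $\|K\|_2\le1$ by Jensen's inequality. Finally,

$$
\sigma(x,y):=\operatorname{sgn}(\|x\|-\|y\|)=-\sigma(y,x)
$$

equals $1$ for an inward move from $x$ to $y$, $-1$ for an outward move, and $0$ otherwise.

## 2. Overview of main results

Throughout, the potential $U:\mathbb R^d\to[0,\infty)$ is continuously differentiable and the mass matrix is the identity. This is the setting of [12] and of the results for MALA on which it relies.

**Theorem 2.1** ([12, Theorem 2.1]). *Under Assumptions **A1**, **A2** and **A3**, the HMC kernel is geometrically ergodic.*

The assumptions are stated in Section 5, where they are used. **A1** gives positive probability to a single leapfrog step. **A2** says that in the tails the force $-\nabla U$ points inwards and grows, at most linearly. **A3** says that inward proposals from the tails are asymptotically always accepted.

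The proof of Theorem 2.1 is complete at the end of Section 5.2. The definition (1) allows a null set of bad starting points, and a separate argument in Section 5.3 shows that there are none.

**Theorem 2.2.** *Under the same assumptions, (1) holds with $M(x)=c\,e^{U(x)/2}$ for some $c<\infty$ and $\rho<1$.*

## 3. Preliminaries

The following is the only fact about Markov chains that we need.

**Proposition 3.1.** *Let $P=wK+(1-w)K'$, where $0<w\le1$ and $K,K'$ are reversible Markov kernels. Suppose that for some $\eta\in(0,1)$ and some set $C$ with $\pi(C)>0$,*

$$
K(x,\cdot)\ge\eta\,\pi_C(\cdot)\quad\text{for }x\in C,\qquad\quad
\int\sigma(x,y)K(x,dy)\ge\eta\quad\text{for }x\notin C. \tag{2}
$$

*Put $\lambda:=1-w+w\sqrt{1-\eta^2}<1$. Then for every $\rho\in(\lambda,1)$, the bound (1) holds with some $M\in L^2(\pi)$.*

*Proof.* **Step 1: removing the minorising part leaves a contraction.** The kernel

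$$T(x,\cdot):=K(x,\cdot)-\eta\mathbf 1_C(x)\pi_C(\cdot)$$

is nonnegative and reversible. For every $x$,

$$
\int\big(1-\eta\sigma(x,y)\big)\,T(x,dy)\le1-\eta^2. \tag{3}
$$

Indeed, for $x\in C$ the integrand is at most $1+\eta$ and the total mass is $1-\eta$. For $x\notin C$, (3) is the second condition in (2).

Let $\|f\|_2=\|g\|_2=1$. Since $(1-\eta\sigma(x,y))(1-\eta\sigma(y,x))\ge1-\eta^2$, the arithmetic–geometric mean inequality gives

$$
2\sqrt{1-\eta^2}\,|g(x)f(y)|\le\big(1-\eta\sigma(x,y)\big)g(x)^2+\big(1-\eta\sigma(y,x)\big)f(y)^2 .
$$

Integrate against the symmetric measure $\pi(dx)T(x,dy)$. By (3), each term on the right contributes at most $1-\eta^2$, so $\|T\|_2\le\sqrt{1-\eta^2}$. The nonnegative kernel $S:=wT+(1-w)K'$ therefore satisfies

$$
\|S\|_2\le\lambda,\qquad Pf=Sf+w\eta\,\pi_C(f)\mathbf 1_C. \tag{4}
$$

**Step 2: $P$ contracts centred functions.** Let $f\in L^2(\pi)$ have $\pi(f)=0$, and put $a=\pi_C(f)$. Applying (4) to $f-a$ gives $Pf-a=S(f-a)$. Both $f$ and $Pf$ have mean zero, so

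$$
\|Pf\|_2^2+a^2=\|S(f-a)\|_2^2\le\lambda^2\big(\|f\|_2^2+a^2\big).
$$

Hence $\|Pf\|_2\le\lambda\|f\|_2$.

**Step 3: the pointwise bound.** Define $V:=\sum_{k\ge0}\rho^{-k}S^k\mathbf 1$, with values in $[1,\infty]$. Then $SV=\rho(V-1)$, and $V\in L^2(\pi)$ because $\|S\|_2<\rho$.

Given $|f|\le1$, put $f_n:=P^nf-\pi(f)$. By Step 2, $\|f_n\|_2\le\lambda^n$, so $|\pi_C(f_n)|\le\rho^n/\pi(C)$. We claim that $|f_n|\le b\rho^nV$ everywhere, where $b:=2/(\rho\,\pi(C))$. This holds for $n=0$. If it holds for $n$, then by (4)

$$
|f_{n+1}|\le S|f_n|+|\pi_C(f_n)|\le b\rho^{n+1}(V-1)+\frac{\rho^n}{\pi(C)}\le b\rho^{n+1}V .
$$

Taking the supremum over $f$ gives (1) with $M=bV$. $\square$

## 4. Hamiltonian Monte Carlo

Let $H(x,p)=U(x)+\|p\|^2/2$. A leapfrog step $\varphi$ of size $\varepsilon>0$ consists of the three successive updates

$$
p\leftarrow p-\tfrac\varepsilon2\nabla U(x),\qquad x\leftarrow x+\varepsilon p,\qquad p\leftarrow p-\tfrac\varepsilon2\nabla U(x).
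$$

From the state $x$, the algorithm draws $p\sim N(0,I)$ and, independently, an integer $L\ge1$ from a fixed distribution. It computes $(x_{L\varepsilon},p_{L\varepsilon})=\varphi^L(x,p)$ and moves to $x_{L\varepsilon}$ with probability

$$
\alpha_L(x,p)=1\wedge\exp\big(H(x,p)-H(x_{L\varepsilon},p_{L\varepsilon})\big).
$$

Otherwise it stays at $x$.

### 4.1 The marginal chain

Write $P_l$ for the transition kernel on $\mathbb R^d$ given $L=l$. The HMC kernel is $P=\sum_l\mathbb P(L=l)P_l$. We include the proof of the following standard fact (cf. [14, 20]).

**Lemma 4.1.** *Each $P_l$ is reversible.*

*Proof.* Let $F(x,p)=(x,-p)$. Each of the three updates is a shear, so it preserves Lebesgue measure, and conjugating it by $F$ gives its inverse. The sequence of updates is a palindrome, so $\Psi:=F\circ\varphi^l$ is a measure-preserving involution.

The function $e^{-H}\alpha_l=e^{-H}\wedge e^{-H\circ\Psi}$ is invariant under $\Psi$, and the change of variables $\Psi$ exchanges $x$ and $x_{l\varepsilon}$. Accepted moves thus contribute a symmetric measure to $\pi(dx)P_l(x,dy)$. Rejected moves contribute a measure on the diagonal. $\square$

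When $L=1$ the proposal is

$$
x_\varepsilon=m(x)+\varepsilon p,\qquad m(x):=x-\tfrac{\varepsilon^2}2\nabla U(x).
$$

The accepted moves of $P_1$ therefore have the positive, jointly continuous density

$$
k(x,y)=\varepsilon^{-d}\,\mu^G\!\Big(\frac{y-m(x)}{\varepsilon}\Big)\,\alpha_1\!\Big(x,\frac{y-m(x)}\varepsilon\Big).
$$

## 5. Results for a position-independent integration time

### 5.1 Minorisation

**A1.** *The probability $w:=\mathbb P(L=1)$ is positive.*

In [12] this assumption also contains an exponential moment condition on $x_{L\varepsilon}$, which we do not need.

By **A1** and Lemma 4.1, $P=wP_1+(1-w)K'$ for a reversible Markov kernel $K'$. If $C$ is a closed ball of positive radius, the positive continuous function $k(x,y)/\pi(y)$ has a positive minimum on $C\times C$. So for all sufficiently small $\eta>0$,

$$
P_1(x,dy)\ge k(x,y)\,dy\ge\eta\,\pi_C(dy)\qquad\text{for }x\in C. \tag{5}
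$$

### 5.2 Geometric ergodicity

We first give an abstract sufficient condition, and then deduce it from **A2** and **A3**.

**Theorem 5.1.** *The HMC kernel is geometrically ergodic if **A1** holds and*

$$
\liminf_{\|x\|\to\infty}\int\sigma(x,y)P_1(x,dy)>0. \tag{6}
$$

*Proof.* Choose a closed ball $C$ outside which the integral in (6) is at least some $\eta\in(0,1)$. Decrease $\eta$ until (5) holds, and apply Proposition 3.1 with $K=P_1$. $\square$

#### 5.2.1 The direction of a proposal

Define

$$
\kappa:=\liminf_{\|x\|\to\infty}\frac{\langle\nabla U(x),x\rangle}{\|\nabla U(x)\|\,\|x\|},\qquad
\ell:=\limsup_{\|x\|\to\infty}\frac{\|\nabla U(x)\|}{\|x\|},\qquad
D(x):=\frac{\|m(x)\|^2-\|x\|^2}{2\|x\|}.
$$

**A2.** *We have $\|\nabla U(x)\|\to\infty$ as $\|x\|\to\infty$, and $\kappa>0$. Moreover, either $\ell=0$, or $\ell<\infty$ and $\varepsilon$ is small enough that*

$$
\limsup_{\|x\|\to\infty}D(x)<0. \tag{7}
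$$

In [12], 'small enough' means that the two conditions listed in Lemma 5.7 there hold for the values of $L$ in use. Condition (7) is the second of these at $L=1$, so our version of **A2** asks no more than theirs.

**Lemma 5.2.** *Under **A2**, $\ \liminf_{\|x\|\to\infty}\mathbb P(\|x_\varepsilon\|<\|x\|)>1/2$.*

*Proof.* Expanding the square gives, for large $\|x\|$,

$$
D(x)=-\frac{\varepsilon^2}2\|\nabla U(x)\|\left(\frac{\langle\nabla U(x),x\rangle}{\|\nabla U(x)\|\,\|x\|}-\frac{\varepsilon^2}4\,\frac{\|\nabla U(x)\|}{\|x\|}\right). \tag{8}
$$

Thus $D(x)\to-\infty$ whenever $\varepsilon^2\ell<4\kappa$. In particular (7) also holds when $\ell=0$.

Take $c>0$ with $D(x)\le-c$ for all large $\|x\|$. For such $x$ we have $\|m(x)\|\le\|x\|$ and

$$
\|x_\varepsilon\|^2-\|x\|^2\le\big(2\varepsilon\langle m(x),p\rangle-c\|x\|\big)+\big(\varepsilon^2\|p\|^2-c\|x\|\big).
$$

The variable $\langle m(x),p\rangle/\|x\|$ is a centred Gaussian of variance at most one, so the first bracket is negative with probability at least $\Phi(c/(2\varepsilon))$. The second bracket is negative with probability tending to one. The lower limit in the statement is therefore at least $\Phi(c/(2\varepsilon))>1/2$. $\square$

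#### 5.2.2 Acceptance

The last assumption is the inwards acceptance property of [12], written here in terms of the random pair $(p,L)$.

**A3.** *$\mathbb P\big(\|x_{L\varepsilon}\|\le\|x\|,\ \alpha_L(x,p)<1\big)\to0$ as $\|x\|\to\infty$.*

By dominated convergence, it is equivalent to require this for each value of $L$ that has positive probability.

*Proof of Theorem 2.1.* Since $w>0$, **A3** gives

$$\delta(x):=\mathbb P\big(\|x_\varepsilon\|\le\|x\|,\ \alpha_1(x,p)<1\big)\to0 .$$

A proposal with $\alpha_1=1$ is accepted, so

$$
\int\sigma(x,y)P_1(x,dy)\ \ge\ 2P_1\big(x,\{y:\|y\|<\|x\|\}\big)-1\ \ge\ 2\,\mathbb P(\|x_\varepsilon\|<\|x\|)-2\delta(x)-1 .
$$

Lemma 5.2 now gives (6), and Theorem 5.1 applies. $\square$

### 5.3 Arbitrary starting points

*Proof of Theorem 2.2.* Keep $C$ and $\eta$ from the proof of Theorem 5.1, and $\lambda$ and $f_n$ from Proposition 3.1. Put $W:=e^{U/2}\ge1$, and split $P=G+N$ into nonnegative kernels with $G(x,dy):=w\,k(x,y)\,dy$. We use three bounds.

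First, $\int k(x,y)\,dy\ge\eta$ for every $x$. On $C$ this follows from (5). Off $C$ it follows from (2), because rejected moves have $\sigma=0$. Hence $N\mathbf 1\le\theta:=1-w\eta$.

Second,

$$\alpha_L(x,p)\le e^{(H(x,p)-H(x_{L\varepsilon},p_{L\varepsilon}))/2}\le e^{\|p\|^2/4}\,\frac{W(x)}{W(x_{L\varepsilon})} .$$

Since $\mathbb E\,e^{\|p\|^2/4}=2^{d/2}$, it follows that $NW\le PW\le BW$, with $B:=1+2^{d/2}$.

Third, $\pi(x)k(x,y)=\pi(y)k(y,x)$ everywhere, by reversibility and continuity. Also $k\le\varepsilon^{-d}$. By Cauchy–Schwarz,

$$
|Gg(x)|^2\le\|g\|_2^2\int\frac{k(x,y)^2}{\pi(y)}\,dy=\frac{\|g\|_2^2}{\pi(x)}\int k(x,y)k(y,x)\,dy\le\frac{\varepsilon^{-d}\|g\|_2^2}{\pi(x)} .
$$

So $|Gg|\le c_0\|g\|_2W$ for a constant $c_0$.

Recall that $|f_n|\le2$ and $\|f_n\|_2\le\lambda^n$. Iterating $f_n=Nf_{n-1}+Gf_{n-1}$ and using $B\ge2$, we obtain for $0\le j\le n$

$$
|f_n|=\Big|N^jf_{n-j}+\sum_{i=0}^{j-1}N^iGf_{n-1-i}\Big|\le2\theta^j+c_0B^j\lambda^{n-j}W .
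$$

Choose $\gamma\in(0,1)$ with $B^\gamma\lambda^{1-\gamma}<1$, and take $j=\lfloor\gamma n\rfloor$. This gives (1) with $\rho=\max(\theta^\gamma,B^\gamma\lambda^{1-\gamma})$ and $M=(2/\theta+c_0)W$. $\square$

## 6. Discussion

### 6.1 Weaker hypotheses

Assumption **A2** entered only through (7). By (8), it is enough that $\liminf_{\|x\|\to\infty}\|\nabla U(x)\|>0$ and $\varepsilon^2\ell<4\kappa$. Targets with exponential tails therefore need no separate treatment, provided **A3** holds. The restriction on the step size does not involve the law of $L$. For $U(x)=\ell\|x\|^2/2$ it is exactly the stability condition of the leapfrog integrator.

Condition (7) also follows from $\limsup_{\|x\|\to\infty}(\|m(x)\|-\|x\|)<0$, since $D(x)\le(\|m(x)\|-\|x\|)/2$ whenever $\|m(x)\|\le\|x\|$. The more abstract Theorem 5.3 of [12] is thus covered by the same proof.

If $D(x)\to-\infty$, then $c$ in Lemma 5.2 is arbitrary, and one-step proposals point inwards with probability tending to one. In that case (6) is equivalent to $\liminf_{\|x\|\to\infty}\mathbb E\,\alpha_1(x,p)>0$, which can replace **A3**. For relaxations of this kind by drift methods see [17, 18].

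### 6.2 Scope of the argument

Longer trajectories were used only through their reversibility. The proof therefore says nothing about the gain in speed that they can bring. Like the theorem itself, it requires $\mathbb P(L=1)>0$; for a deterministic $L\ge2$ see [5]. The rate $\lambda$ is explicit in $w$ and $\eta$, but the constant in (5) is typically very small in high dimensions, so the result should be read as qualitative.

## References

[1] Bakry, D., Barthe, F., Cattiaux, P. and Guillin, A. (2008). A simple proof of the Poincaré inequality for a large class of probability measures including the log-concave case. *Electron. Commun. Probab.* **13** 60–66.

[2] Brofos, J. A., Roy, V. and Lederman, R. R. (2023). Geometric ergodicity in modified variations of Riemannian manifold and Lagrangian Monte Carlo. arXiv:2301.01409.

[3] Dodziuk, J. and Karp, L. (1988). Spectral and function theory for combinatorial Laplacians. *Contemp. Math.* **73** 25–40.

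[4] Duane, S., Kennedy, A. D., Pendleton, B. J. and Roweth, D. (1987). Hybrid Monte Carlo. *Phys. Lett. B* **195** 216–222.

[5] Durmus, A., Moulines, É. and Saksman, E. (2020). Irreducibility and geometric ergodicity of Hamiltonian Monte Carlo. *Ann. Statist.* **48** 3545–3564. Preprint version: arXiv:1705.00166.

[6] Gabber, O. and Galil, Z. (1981). Explicit constructions of linear-sized superconcentrators. *J. Comput. System Sci.* **22** 407–420.

[7] Grazzi, S., Livingstone, S. and Riou-Durand, L. (2026). On randomized step sizes in Metropolis–Hastings algorithms. arXiv:2601.19710.

[8] Gruffaz, S., Kim, K., Guehtar, F., Duval-Decaix, H. and Trautmann, P. (2026). A theoretical comparison of No-U-Turn Sampler variants: necessary and sufficient convergence conditions and mixing time analysis under Gaussian targets. arXiv:2603.18640.

[9] Hairer, M. and Mattingly, J. C. (2011). Yet another look at Harris' ergodic theorem for Markov chains. In *Seminar on Stochastic Analysis, Random Fields and Applications VI* 109–117.

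[10] Hoory, S., Linial, N. and Wigderson, A. (2006). Expander graphs and their applications. *Bull. Amer. Math. Soc.* **43** 439–561.

[11] Lee, A. and Łatuszyński, K. (2014). Variance bounding and geometric ergodicity of Markov chain Monte Carlo kernels for approximate Bayesian computation. *Biometrika* **101** 655–671.

[12] Livingstone, S., Betancourt, M., Byrne, S. and Girolami, M. (2019). On the geometric ergodicity of Hamiltonian Monte Carlo. *Bernoulli* **25** 3109–3138. arXiv:1601.08057.

[13] Meyn, S. P. and Tweedie, R. L. (1993). *Markov Chains and Stochastic Stability.* Springer.

[14] Neal, R. M. (2011). MCMC using Hamiltonian dynamics. In *Handbook of Markov Chain Monte Carlo* 113–162. Chapman & Hall/CRC.

[15] Nummelin, E. (1978). A splitting technique for Harris recurrent Markov chains. *Z. Wahrsch. Verw. Gebiete* **43** 309–318.

[16] Roberts, G. O. and Rosenthal, J. S. (1997). Geometric ergodicity and hybrid Markov chains. *Electron. Commun. Probab.* **2** 13–25.

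[17] Roberts, G. O. and Tweedie, R. L. (1996). Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli* **2** 341–363.

[18] Roy, V. and Zhang, L. (2023). Convergence of position-dependent MALA with application to conditional simulation in GLMMs. *J. Comput. Graph. Statist.* **32** 501–512.

[19] Taghvaei, A. and Mehta, P. G. (2020). On the Lyapunov Foster criterion and Poincaré inequality for reversible Markov chains. arXiv:2005.08145.

[20] Tierney, L. (1998). A note on Metropolis–Hastings kernels for general state spaces. *Ann. Appl. Probab.* **8** 1–9.

[21] Wojciechowski, R. K. (2008). Heat kernel and essential spectrum of infinite graphs. arXiv:0802.2745.
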